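\documentclass[preprint,aps,pre,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{bm}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sJ}{\mathsf J}
\newcommand{\cG}{\mathcal G}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Marginal stability and the linear pseudogap of the zero-field Sherrington--Kirkpatrick model from synchronous Monte Carlo dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamical derivations of Parisi's solution of the Sherrington--Kirkpatrick (SK) model assume a hierarchy of time scales and a modified fluctuation--dissipation relation on each of them.
We prove several of their conclusions without these assumptions.
We study synchronous Monte Carlo dynamics in zero field, started from a random configuration, with any temperature history that ends at a fixed $0<T<1$.
The limit $N\to\infty$ is taken first, and long times are then taken along subsequences.
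We prove that the dynamics approaches solutions of the Thouless--Anderson--Palmer equations whose replicon eigenvalue is exactly zero.
Just below the plateau $q$ of the correlation function, a fluctuation--dissipation ratio defined through two clones of the dynamics is given by the same expression in the cavity fields as Parisi's $x(q)$.
The low-temperature laws predicted by Parisi's solution hold up to absolute constants: $1-q$ is of order $T^2$, the fraction of local fields of modulus below $u\le1$ is of order $u(u+T)$, and the twice-integrated ratio at clone overlap $Q\le q$ is of order $T(1-Q)^{3/2}$.
Relaxation from random configurations therefore produces a linear pseudogap.
We do not prove that the limiting energy or field distribution equals the equilibrium one.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In Parisi's solution of the Sherrington--Kirkpatrick (SK) model \cite{SK,Parisi}, the low-temperature phase is marginally stable.
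The replicon eigenvalue vanishes, and the order parameter $x(q)$ is a ratio of two moments of the distribution of cavity fields \cite{SD}.
At low temperature $T$ the solution predicts $1-q_{\max}\propto T^2$, a density of local fields that vanishes linearly at the origin, and $x(q)\propto T(1-q)^{-1/2}$ for $T^2\ll1-q\ll1$ \cite{TAP,SD,Pankov}.

The same structure is expected in the dynamics \cite{SZ1,SZ2,CK}.
Kabashima \cite{K1} recently derived it for synchronous Monte Carlo (SyncMC) \cite{K0}, an exact sampler that updates all spins at once.
His derivation, like the earlier ones, assumes widely separated time scales and a fluctuation--dissipation relation with ratio $x$ on each scale.
These assumptions are meant to describe relaxation from random configurations.
Simulations give them some support \cite{K1,K2}, but also suggest that the initial condition may never be forgotten \cite{Bernaschi}.
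The linear pseudogap has been seen in simulations of many protocols \cite{PP,Eastham,Horner,MW}.
It is not a property of all metastable states, since the model has gapped states that trap the dynamics at low temperature \cite{MSS,DGZ,Sellke}.

We ask which of these conclusions can be proved for the actual relaxation, with no assumption on its slow part.
For SyncMC in zero field, with $N\to\infty$ before $t\to\infty$, we obtain exact marginality, the exact moment formula for $x$ just below the plateau, and the three low-temperature laws up to constants.
Here $x$ is measured through two clones of the dynamics (Sec.~\ref{sec:model}).
The proof rests on three properties.

\begin{enumerate}
\item \textbf{Reversibility at long times.}
The total entropy production is finite.
The exact fluctuation--dissipation relation of Ref.~\cite{K1} therefore holds at finite lags, and it implies the Thouless--Anderson--Palmer (TAP) equations (Sec.~\ref{sec:fast}).
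\item \textbf{Clones at every distance.}
By varying the time at which two clones separate, we obtain pairs of TAP solutions with any overlap between zero and the plateau.
Expanding in their distance gives marginality and the formula for $x$ (Sec.~\ref{sec:marginal}).
\item \textbf{Monotonicity.}
The reaction of the system on a spin is positive, so it cannot cancel the Gaussian field that distinguishes two clones.
Together with the second property, this fixes the number of soft spins on every scale (Sec.~\ref{sec:scaling}).
\end{enumerate}

The effective process of SyncMC is due to Ref.~\cite{K1}, and the use of entropy production to control violations of the fluctuation--dissipation relation to Ref.~\cite{CDK}.
Huang and Sellke \cite{HS} showed that stable algorithms do not find gapped states, and our second property follows their idea that isolated states are out of reach.
The exact relations and the two-sided bounds derived from it are, to our knowledge, new.
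They fall short of the full conjecture, which is that the limit coincides with Parisi's solution.

\section{Synchronous Monte Carlo from random configurations}
\label{sec:model}

Let $J$ be symmetric with zero diagonal and independent Gaussian entries $J_{ij}$, $i<j$, of mean zero and variance $1/N$.
Fix $c>2$ and put $A=J+cI$.
On the event $\|J\|\ge c$, whose probability tends to zero, we replace $J$ by $0$.
Let $\beta(t)\ge0$ be a schedule independent of $N$ and $J$, with $\beta(0)=0$ and $\beta(t)=\beta=1/T$ for all large $t$.
One step is
\begin{equation}
\bm h(t)=\beta(t)A\bm\sigma(t)+\bm\xi(t),\qquad
\sigma_i(t+1)=\sgn\bigl[h_i(t)+\lambda(z_i(t))\bigr],
\label{eq:dyn}
\end{equation}
where $\bm\xi(t)=\sqrt{\beta(t)A}\,\bm w(t)$ and the $w_i(t)$, $z_i(t)$ are independent standard Gaussian variables.
The increasing odd function $\lambda$ is chosen so that $\sigma_i(t+1)$ has mean $\tanh h_i(t)$ given $\bm h(t)$.
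Since $\beta(0)=0$, the configuration $\bm\sigma(1)$ is uniform; we set $\sigma_i(0)=1$.
At constant $\beta$ this is the two-block Gibbs sampler for the weight $\exp[\bm\sigma\cdot\bm h-\bm h\cdot(\beta A)^{-1}\bm h/2]$, whose spin marginal is the Boltzmann distribution $\pi$.

\paragraph*{Clones.}
Write $w_i(t)$ and $z_i(t)$ as increments of independent Brownian motions over $[t,t+1]$.
Two \emph{clones} $a,b$ with real waiting time $t_w\ge0$ have the same $J$, the same Brownian motions up to $t_w$, and independent increments afterwards.
Clones in ageing were studied in Ref.~\cite{BBM}.
Let $\kappa(s)$ be the length of $[s,s+1]\cap[t_w,\infty)$.

We write $[\cdots]$ for the limit $N\to\infty$ of the average over sites, couplings and noise, and define
\begin{align}
C(t,s)&=[\sigma_i(t)\sigma_i(s)],&
R(t,s)&=\bigl[\sigma_i(t)\{\sigma_i(s+1)-\tanh h_i(s)\}\bigr],\nonumber\\
Q(t,s)&=[\sigma_i^a(t)\sigma_i^b(s)],&
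\Psi(t)&=\tfrac T2\bigl[\sigma^a_i(t)\{y^a_i(t)-y^b_i(t)\}\bigr],
\end{align}
where $\bm y=J\bm\sigma$ is the actual local field.
These limits exist (Sec.~\ref{sec:dmft}).
The function $R$ is the response to a shift of $h_i(s)$, and it vanishes for $t\le s$.
We show below that, once $\beta(t)=\beta$,
\begin{equation}
\Psi(t)=\sum_{s<t}\frac{\beta(s)}{\beta}R(t,s)\Bigl\{C(t,s)-Q(t,s)+\tfrac12\kappa(s)R(t,s)\Bigr\}.
\label{eq:PsiR}
\end{equation}
For the continuous hierarchy assumed in Ref.~\cite{K1}, $R$ is $x(C)$ times the increment of $C$, and $Q(t,s)$ equals $Q=Q(t,t)$ for $s>t_w$.
Equation~\eqref{eq:PsiR} then becomes
\begin{equation}
\Psi=\int_Q^1x(q')\,(q'-Q)\,\dd q' .
\label{eq:Psix}
\end{equation}
In this sense $\Psi$ is the fluctuation--dissipation ratio integrated twice.
Equation~\eqref{eq:Psix} only serves to interpret the results and is not used in the proofs.

We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.
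These do not depend on $T$, $c$ or the schedule.

\paragraph*{Theorem.}
Let $0<T<1$.
Every sequence of times tending to infinity has a subsequence $t_j$ for which there is a random variable $Y$, the cavity field, with the following properties.
Put $m=\tanh\beta Y$ and $q=\E m^2$.
\begin{itemize}
\item[(a)] $C(t_j+\tau,t_j)\to C(\tau)$, where $C(\tau)$ decreases to $q$, and $R(t_j+\tau,t_j)\to C(\tau-1)-C(\tau)$ for $\tau\ge1$.
The distribution of the actual local fields at time $t_j$ converges to that of
\begin{equation}
y=Y+\beta(1-q)\sigma+\sqrt{1-q}\,Z,
\label{eq:thomsen}
\end{equation}
where $\sigma=\pm1$ has mean $m$ given $Y$, and $Z$ is an independent standard Gaussian variable.
\item[(b)] The state is marginal and the relaxation time is infinite:
\begin{equation}
\beta^2\,\E(1-m^2)^2=1,\qquad \sum_{\tau\ge0}\{C(\tau)-q\}=\infty .
\label{eq:marginal}
\end{equation}
\item[(c)] $1-q\asymp T^2$, and $\Pr(|y|\le u)\asymp u(u+T)$ for $0<u\le1$.
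\end{itemize}
Let the waiting times satisfy $t_j-t_w\to\infty$, and let $(Q,\Psi)$ be a limit point of $(Q(t_j,t_j),\Psi(t_j))$.
Then $0\le Q\le q$, every $Q\in[0,q)$ occurs for some waiting times, and the following hold.
\begin{itemize}
\item[(d)] With an error constant depending only on $\beta$,
\begin{equation}
\Psi=\frac{(1-Q)^2}2-(1-x_*)\frac{(q-Q)^2}2+O\bigl((q-Q)^{5/2}\bigr),\qquad
x_*=\frac{\E(\partial_Y^2m)^2}{2\beta\,\E(\partial_Ym)^3}.
\label{eq:xstar}
\end{equation}
\item[(e)] $\Psi\asymp T(1-Q)^{3/2}$.
\end{itemize}

Equation~\eqref{eq:thomsen} has the form found in equilibrium by Thomsen \textit{et al.}\ \cite{Thomsen}.
Read through Eq.~\eqref{eq:Psix}, part (d) says that the ratio is $1$ above the plateau and $x_*$ just below it.
The marginality condition and the formula for $x_*$ are the two relations obtained in Ref.~\cite{K1} by differentiating Parisi's self-consistency condition, evaluated at the plateau.
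Part (e) is the integrated form of $x(q)\propto T(1-q)^{-1/2}$.

\section{Dynamical mean-field theory with clones}
\label{sec:dmft}

\subsection{The limit $N\to\infty$}

Take a probability space carrying the Brownian motions of one site, for both clones.
We call them the seeds, and let $\mathcal H_0$ be their $L^2$ space and $\mathcal H_{-1}=\{0\}$.
Given $\mathcal H_k$, add an independent centred Gaussian family $Wv$, indexed by $v\in\mathcal H_k\ominus\mathcal H_{k-1}$, with covariance $\langle v,v'\rangle=\E vv'$.
Let $\mathcal H_{k+1}$ be the $L^2$ space of the enlarged probability space.
In the limit, $W$ is a linear isometry of an $L^2$ space into itself.
Its values are jointly Gaussian and independent of the seeds.
Gaussian integration by parts gives
\begin{equation}
W^*f(Wv_1,\dots,Wv_k,\text{seeds})=\sum_i\E[\partial_if]\,v_i .
\label{eq:Wstar}
\end{equation}
Put $\sJ=W+W^*$.
As $N\to\infty$, the joint distribution over sites of finitely many spins and fields converges to the law of the variables obtained from Eq.~\eqref{eq:dyn} with $\sJ$ in place of $J$ (Appendix~\ref{app:se}).
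From now on $\sigma(t)$ and $h(t)$ denote these variables, and $\|\cdot\|$ is the $L^2$ norm.

Let $\cG=\cG_{t_w}$ be the smallest $\sigma$-field that contains the seeds up to time $t_w$ and satisfies $WL^2(\cG)\subset L^2(\cG)$.
Write $\bar v=\E[v\mid\cG]$ and $\tilde v=v-\bar v$, and call $v$ \emph{fresh} if $\bar v=0$.
The field $\cG$ is generated by those seeds and by $WL^2(\cG)$.
Hence the variables $Wv$ with $v$ fresh, together with the later increments of the seeds, are independent of $\cG$.
In particular $W$ and $W^*$ commute with $v\mapsto\bar v$.

The two clones are independent and identically distributed given $\cG$.
This follows by induction on the stages of the construction: conditional independence at one stage makes the fresh vectors of the two clones orthogonal, so that their images under $W$ are independent.
Therefore
\begin{equation}
Q(t,s)=\langle\bar\sigma(t),\bar\sigma(s)\rangle,\qquad
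\Psi(t)=\tfrac T2\langle\tilde\sigma(t),\sJ\tilde\sigma(t)\rangle .
\label{eq:clones}
\end{equation}
We write $\tilde C=C-Q$.

\subsection{Effective single-spin process}

\paragraph*{Proposition 1.}
There is a centred Gaussian process $\phi$, independent of $z$, such that
\begin{equation}
h(t)=\beta(t)c\,\sigma(t)+\beta(t)\sum_{s<t}\beta(s)R(t,s)\sigma(s)+\phi(t).
\label{eq:eff}
\end{equation}
The process $\tilde\phi$ is Gaussian and independent of $\cG$ and $z$, with covariance
\begin{equation}
D(t,s)=\beta(t)\beta(s)\bigl\{\tilde C(t,s)+\kappa(s)R(t,s)+\kappa(t)R(s,t)\bigr\}+c\beta(t)\kappa(t)\delta_{ts}.
\label{eq:D}
\end{equation}
Each $\sigma(t)$ is a nondecreasing function of $(\phi,z)$, and $R$, $\tilde C$ and $D$ are nonnegative.

\paragraph*{Proof.}
We use matrix notation in time, with $B=\mathrm{diag}\,\beta(t)$ and $\Gamma=BR$.
Let $\mathcal E$ be the closed span of the Gaussian variables $W^kw(t)$, $k\ge0$.
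It is invariant under $W$ and $W^*$, because $W^*w(t)=0$.
We prove Eq.~\eqref{eq:eff} by induction on time, with $\phi=BW\sigma+e$ and $e(t)\in\mathcal E$.

Given the spin path, $\phi(s)$ enters its probability only through the heat-bath factor at step $s$.
So $R(t,s)$ is the derivative of $\E\sigma(t)$ under a shift of $\phi(s)$.
By integration by parts, the projection of $\sigma$ on the Gaussian space spanned by $w$ and the range of $W$ is $R\phi$.
Thus $W^*\sigma=R(B\sigma+W^*e)$.
Inserting this into $h=B(\sJ+c)\sigma+\xi$ gives Eq.~\eqref{eq:eff} with $e=\xi+\Gamma W^*e$.

Let $g$ be the projection of $\tilde\phi$ on $\mathcal E$.
That of $\tilde\sigma$ is $Rg$, so $(1-\Gamma W)g=\tilde e$.
Since $(1-\Gamma W^*)\tilde e=\tilde\xi$ and $W^*W=1$,
\[
g=(1-\Gamma\sJ+\Gamma^2)^{-1}\tilde\xi=\sum_k\Gamma^kP_k(\sJ)\tilde\xi .
\]
Here the Chebyshev polynomials $P_k$ satisfy $xP_k=P_{k+1}+P_{k-1}$ and $P_k(\sJ)\tilde w(t)=W^k\tilde w(t)$.
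The latter vectors are orthogonal for different $(k,t)$ and have squared norm $\kappa(t)$.
It follows that
\[
\mathrm{Cov}\,g=\sum_k\Gamma^kD_0(\Gamma^{\mathsf T})^k,\qquad
D_0=c\kappa B+\Gamma\kappa B+\kappa B\Gamma^{\mathsf T}.
\]
The orthogonal remainder $\tilde\phi-g=BW(\tilde\sigma-Rg)$ has covariance $B\tilde CB-\Gamma(\mathrm{Cov}\,g)\Gamma^{\mathsf T}$.
The sum is $B\tilde CB+D_0$, which is Eq.~\eqref{eq:D}.

Suppose $R$ and $D$ are nonnegative at times before $t$.
By Eq.~\eqref{eq:eff}, $\sigma(t)$ is nondecreasing in $(\phi,z)$, so $R(t,\cdot)\ge0$.
Pitt's theorem \cite{Pitt} states that nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated.
Applied to $(\tilde\phi,\tilde z)$ given $\cG$, it yields $\tilde C(t,s)\ge0$ for $s\le t$, and hence $D(t,s)\ge0$. $\square$

Taking the inner product of Eq.~\eqref{eq:eff} with $\tilde\sigma(t)$, and using $\langle\tilde\sigma(t),\phi(t)\rangle=\sum_sR(t,s)D(s,t)$, gives Eq.~\eqref{eq:PsiR}.

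\section{Fast relaxation}
\label{sec:fast}

\subsection{Reversibility at long times}

In this subsection and the next, $t_w=t_j$ and time is counted from $t_j$.
The variables $\sigma(s)$, $h(s)$, $\tilde\phi(s)$, $\bar\sigma(s)$ and $\sJ\bar\sigma(s)$, $s\ge0$, are bounded in $L^2$.
We pass to a subsequence along which their joint law converges.

\paragraph*{Proposition 2.}
In the limit, $(\sigma(s),h(s))$ is stationary.
Its correlation $C(\tau)$ is the moment sequence of a probability measure on $[0,1]$, and $Q(s,s')=C(s+s')$.
For every bounded function $F$ of $h(s),\sigma(s+1),h(s+1),\dots$,
\begin{equation}
\E\bigl[F\{\sigma(s)-\tanh h(s)\}\bigr]=0 .
\label{eq:fdt}
\end{equation}

\paragraph*{Proof.}
At finite $N$, let $\nu_t$ be the law of $\bm\sigma(t)$ given $J$.
Once the temperature is constant, $N^{-1}\E\,\mathrm{KL}(\nu_t\|\pi)$ is nonincreasing in $t$ and lies in $[0,\ln2+\beta c]$.
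Take $N\to\infty$ along a subsequence on which it converges for all $t$.
The limiting decrements $\epsilon_t$ tend to zero.

By the chain rule and data processing, the decrement at step $t$ bounds the mean relative entropy, per site, of the law of $\bm\sigma(t)$ given $(J,\bm h(t))$ with respect to the product measure $\pi(\cdot\mid\bm h(t))$.
Marton's inequality \cite{Marton} states that a law at relative entropy $\epsilon N$ from a product measure can be coupled to it with a mean fraction at most $\sqrt{\epsilon/2}$ of differing coordinates.

Call a map with values in $\mathbb R^N$ \emph{regular} if its coordinates are bounded and it is uniformly continuous in the norm $N^{-1/2}|\cdot|$, with bounds uniform in $N$ and $J$.
Let $\mathcal K_1$ and $\mathcal K_2$ be the transition operators of the half steps $\bm\sigma\to\bm h$ and $\bm h\to\bm\sigma$.
Both preserve regularity, as one sees by using the same noise for two starting points.
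So do coordinatewise products.
For regular $F$ and $G$, the coupling gives
\[
\bigl[F_i\,(\mathcal K_1G)_i\bigr]=\bigl[(\mathcal K_2F)_i\,G_i\bigr]+o(1)\qquad(j\to\infty),
\]
where the left side is evaluated at $\bm\sigma(0)$ and the right side at $\bm h(0)$.

Thus $\mathcal K_1$ and $\mathcal K_2$ are asymptotically adjoint on regular maps, and $\mathcal K=\mathcal K_1\mathcal K_2$ is asymptotically symmetric and nonnegative.
Pairing with constants gives stationarity.
Moving factors of $\mathcal K$ across gives $Q(s,s')=C(s+s')$.
It also shows that the matrices $C(s+s')$ and $C(s+s'+1)$ are positive semidefinite, which for a bounded sequence is the moment condition.
Taking $F(\bm\sigma)=\bm\sigma$ gives Eq.~\eqref{eq:fdt} at $s=0$ for products of bounded Lipschitz functions.
The general case follows by approximation and stationarity. $\square$

The same argument applies with $t_j-L$ in place of $t_j$, for fixed $L$.
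By stationarity it gives the same function $C$.
Let $q=C(\infty)$.
Equation~\eqref{eq:fdt} gives $R(t,s)=C(t-s-1)-C(t-s)$.

\subsection{The TAP equations}

We remain in the limit process.
Because $Q(s,s')=C(s+s')$, the variables $\bar\sigma(s)$ converge in $L^2$ to some $m_\infty$ with $\E m_\infty^2=q$, and the time averages of $\sigma(s)$ have the same limit.
Because $\|\sJ\|\le2$, the variables $\beta\sJ\bar\sigma(s)$ and the time averages of $h(s)-\beta c\sigma(s)$ also have a common limit $l_\infty$.
The pair $\Theta=(m_\infty,l_\infty)$ is therefore both a limit of variables known at time $0$ and a shift-invariant function of the future.
Put
\[
\alpha=\beta^2(1-q),\qquad \beta Y=l_\infty-\alpha m_\infty .
\]

\paragraph*{Proposition 3.}
We have $m_\infty=\tanh\beta Y$, and the joint law of $\sigma$ and $y=\sJ\sigma$ is given by Eq.~\eqref{eq:thomsen}.
Moreover $\beta^2\E(1-m_\infty^2)^2\le1$, with strict inequality if $C(\tau)-q$ is summable.

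\paragraph*{Proof.}
Let $F=f(h(t),\Theta)$, with $f$ smooth and compactly supported, and let $R_F(s)=\E[F\{\sigma(s+1)-\tanh h(s)\}]$.
Subtract from Eq.~\eqref{eq:eff} its conditional mean, multiply by $F$, and integrate by parts in $\tilde\phi$:
\begin{align}
&\E\bigl[F\{h(t)-\beta c\sigma(t)-\beta\sJ\bar\sigma(t)\}\bigr]
=\{\beta^2\tilde C(t,t)+\beta c\}\,\E\,\partial_hf\nonumber\\
&\qquad+\beta^2\sum_{s=0}^{t-1}\Bigl(\{\tilde C(t,s)+R(t,s)\}R_F(s)+R(t,s)\,\E[F\tilde\sigma(s)]\Bigr).
\label{eq:stein}
\end{align}
This is first derived at finite $j$ with $(\bar\sigma(s'),\beta\sJ\bar\sigma(s'))$ in place of $\Theta$.
We then let $j\to\infty$ and $s'\to\infty$.

Put $a_s=C(t-s)-q$ and $b_s=\E[F\{\sigma(s)-m_\infty\}]$.
By Eq.~\eqref{eq:fdt}, $R(t,s)=a_{s+1}-a_s$ and $R_F(s)=b_{s+1}-b_s$.
The summand in Eq.~\eqref{eq:stein} is therefore
\[
a_{s+1}b_{s+1}-a_sb_s-\{C(t+s)-q\}(b_{s+1}-b_s)-R(t,s)\,\E[F\{\bar\sigma(s)-m_\infty\}].
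\]
The first two terms telescope.
As $t\to\infty$, the sum of the third vanishes by summation by parts, since $C$ is monotone.
The sum of the fourth vanishes by dominated convergence in the lag $t-s$.
Equation~\eqref{eq:fdt} also gives $\E[\sigma\mid h,\Theta]=\tanh h$ at equal times.
By stationarity we obtain
\[
\E\bigl[f\,\{h-\beta Y-(\alpha+\beta c)\tanh h\}\bigr]=(\alpha+\beta c)\,\E\,\partial_hf .
\]
Hence, given $\Theta$, the pair $(\sigma,h)$ has density proportional to $\exp\{\sigma h-(h-\beta Y)^2/[2(\alpha+\beta c)]\}$.
In particular $m_\infty=\E[\sigma\mid\Theta]=\tanh\beta Y$.
In $h=\beta y+\beta c\sigma+\xi$, the noise $\xi$ is Gaussian with variance $\beta c$ and independent of $(\sigma,y)$.
Dividing characteristic functions gives Eq.~\eqref{eq:thomsen}.

For the last claim, put $d=1-m_\infty^2$.
Let $\Sigma$ and $\Phi$ be the sums of $\tilde\sigma$ and $\tilde\phi$ over a window of $L$ steps, and let $\Phi_\tau$ be the sum over the window moved back by $\tau$.
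We send the window to infinity first and then let $L\to\infty$.
Integration by parts gives
\[
\E[d\,\Sigma\,\Phi]=\sum_{\tau\ge1}R_d(\tau)\,\E[\Phi_\tau\Phi],
\]
where $R_d(\tau)$ is the response of $d\,\sigma$ at lag $\tau$.
All terms are nonnegative by Proposition 1.
By Eq.~\eqref{eq:fdt}, $\sum_\tau R_d(\tau)=\E[d(1-m_\infty^2)]=\E d^2$.
For fixed $\tau$, $\|\Phi_\tau-\Phi\|$ stays bounded, while Eq.~\eqref{eq:D} gives $\|\Phi\|^2\ge\beta^2\|\Sigma\|^2+\beta cL$.
So $\E[d\,\Sigma\,\Phi]\ge\{\E d^2-o(1)\}\|\Phi\|^2$.
Since $\Phi$ is independent of $d$, the Cauchy--Schwarz inequality yields
\[
\|\Sigma\|^2\ge\{\E d^2-o(1)\}\,\bigl(\beta^2\|\Sigma\|^2+\beta cL\bigr).
\]
Thus $\beta^2\E d^2\le1$.
If $C-q$ is summable, then $\|\Sigma\|^2=O(L)$ and the inequality is strict. $\square$

This proves part (a).
It also shows that $q>0$, because $q=0$ would give $\beta\le1$.

\subsection{The state at time $t_j$}

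We now return to finite $j$, the original time variable and a general $t_w$.
Let $\ell=\ell_j\to\infty$ so slowly that the preceding limits remain valid on windows of length $\ell$.
Let $\sigma_\ell$ and $\phi_\ell$ be the averages of $\sigma(s)$ and $\phi(s)$ over $t_j\le s<t_j+\ell$, and define
\begin{equation}
X=\phi_\ell+\frac\beta\ell\sum_{s=t_j}^{t_j+\ell-1}\ \sum_{s'<s-\sqrt\ell}\beta(s')R(s,s')\sigma(s').
\label{eq:X}
\end{equation}
The omitted short lags contribute $\alpha\sigma_\ell+o(1)$ to the average of Eq.~\eqref{eq:eff}, and the average of $\xi$ is $o(1)$.
Hence $X=\beta\sJ\sigma_\ell-\alpha\sigma_\ell+o(1)$ in $L^2$.
By Proposition 3, $TX$ converges in law to $Y$, and $\sigma_\ell=\tanh X+o(1)$.

From here on we write $m=\tanh X$ and $Y=TX$.
The limit $j\to\infty$ is always taken first, and terms that vanish in this limit are omitted.
We have the TAP equation
\begin{equation}
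X=\beta\sJ m-\beta^2(1-q)m .
\label{eq:tap}
\end{equation}

Put $v=\tilde m$ and $r=\|v\|^2$.
Proposition 2, applied at $t_j-L$, gives
\[
\bigl\|\E[\sigma(t_j)-m\mid\cG_{t_j-L}]\bigr\|^2\le2\{C(2L)-q\}.
\]
So $\bar\sigma(t_j)=\bar m$ when $t_j-t_w\to\infty$.
Equations~\eqref{eq:thomsen} and \eqref{eq:tap} give $\langle\sigma,\sJ\sigma\rangle=\langle m,\sJ m\rangle+\beta(1-q)^2$.
Equation~\eqref{eq:clones} becomes
\begin{equation}
Q=q-r,\qquad \Psi=\tfrac12(1-q)^2+T\langle v,Wv\rangle .
\label{eq:Psiv}
\end{equation}

Every $r\in(0,q]$ can be realised.
At fixed $j$, the overlap of the two clones of $\sigma_\ell$ is continuous in $t_w$, because each step of Eq.~\eqref{eq:dyn} is continuous in $L^2$.
It equals $\|\sigma_\ell\|^2$ for large $t_w$.
It vanishes at $t_w=0$, since reversing the signs of the seeds of one clone reverses its spins.
Finally, $r>0$ forces $t_j-t_w\to\infty$, because Proposition 2 gives $r=0$ when $t_w\ge t_j-L$.

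\section{Marginality and the ratio below the plateau}
\label{sec:marginal}

In this section $r>0$ is small, and the constants $K$ and those in $O(\cdot)$ depend only on $\beta$.
The variable $G=\beta Wv$ is Gaussian with variance $s=\beta^2r$ and independent of $\cG$.
By Eq.~\eqref{eq:tap},
\[
X=\bar X+G+U,\qquad U=\beta W^*v-\beta^2(1-q)v .
\]
The fresh variable $U$ is the slow part of the reaction.
Its norm $\eta=\|U\|$ is at most $K\sqrt r$.
Let $d,d_2,d_3$ be the first three derivatives of $\tanh$ at $\bar X$.
We write
\begin{equation}
m=\tanh(\bar X+G)+\hat d\,U,\qquad 0<\hat d\le1,\qquad
\hat d=d+d_2G+O\bigl(G^2+(|U|\wedge1)\bigr).
\label{eq:dhat}
\end{equation}
Let $\delta=\E\tanh'(\bar X+G)-(1-q)$.
Since $1-q=\E\tanh'X$ and $\E[d_2U]=0$, we have $\delta=O(\sqrt r\,\eta)$.
For every fresh $f$, inserting Eq.~\eqref{eq:dhat} into $\langle f,W^*v\rangle=\E[(Wf)m]$ and integrating by parts gives
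\begin{equation}
\langle f,U\rangle=\beta\,\E[(Wf)\,\hat d\,U]+\beta^2\delta\,\langle f,v\rangle .
\label{eq:key}
\end{equation}

\subsection{Marginality}

Taking $f=U$ gives $\eta\le\beta\|\hat dU\|+Kr\eta$, so $\eta^2\le K\E[\hat dU^2]$.
Taking $f=v$ and using $\langle v,U\rangle=\E[(m-\tanh\bar X)U]$ gives
\[
\E[\hat dU^2]=\E\bigl[U\{\hat dG-\tanh(\bar X+G)+\tanh\bar X\}\bigr]+O(r^{3/2}\eta).
\]
The expression in braces is $\frac12d_2G^2+O(|G|^3+|G|(|U|\wedge1))$.
For any fixed $\epsilon>0$ we have $|G||U|(|U|\wedge1)\le\epsilon U^2+\epsilon^{-2}|G|^3|U|$.
Choosing $\epsilon$ small, we obtain
\begin{equation}
\eta^2\le K\bigl|\E[d_2G^2U]\bigr|+Kr^{3/2}\eta .
\label{eq:eta}
\end{equation}
In particular $\eta\le Kr$, and Eq.~\eqref{eq:dhat} gives $\|v-dG\|\le Kr$.
Comparing the norms of $v$ and $dG$ yields $\beta^2\E d^2=1+O(\sqrt r)$.
Because $X-\bar X$ is fresh, $\E(1-m^2)^2=\E d^2+O(r)$.
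The left side does not depend on $r$, so letting $r\to0$ proves the first relation in Eq.~\eqref{eq:marginal}.
The second follows from Proposition 3.
This proves part (b), and shows that
\[
\mu:=\beta^2\E d^2=1+O(r).
\]

\subsection{Size of the reaction}

On fresh vectors define $Sf=\beta d\,Wf$.
Since $Wf$ is independent of $d$, we have $S^*S=\mu$.
Put $g=U-S^*U$ and $\rho=U-SU$.
Then
\begin{equation}
\|\rho\|^2=2\langle U,g\rangle+(\mu-1)\eta^2 .
\label{eq:rho}
\end{equation}
For a fresh unit vector $f$, Eq.~\eqref{eq:key} gives
\[
\langle f,g\rangle=\beta\,\E[(Wf)(\hat d-d)U]+O(r\eta).
\]
We expand $\hat d-d$ by Eq.~\eqref{eq:dhat}.
The variables $Wf$, $G$ and $WU$ are centred, jointly Gaussian and independent of $\cG$, so $\E[(Wf)d_2G\,SU]=0$.
We may therefore replace $U$ by $\rho$ in the term with $d_2G$.
For the last error term we use H\"older's inequality and $\{|U|(|U|\wedge1)\}^{8/7}\le U^2$.
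This gives
\[
\|g\|\le K\bigl(\sqrt r\,\|\rho\|+r\eta+\eta^{7/4}\bigr),
\]
and Eq.~\eqref{eq:rho} then gives $\|\rho\|\le K\eta(r+\eta^{3/4})^{1/2}$.

For the same reason, $U$ can be replaced by $\rho$ on the right of Eq.~\eqref{eq:eta}.
Hence $\eta\le Kr(r+\eta^{3/4})^{1/2}$, so either $\eta\le Kr^{3/2}$ or $\eta\le Kr^{8/5}$.
In both cases
\begin{equation}
\eta\le Kr^{3/2},\qquad \|g\|\le Kr^{5/2}.
\label{eq:small}
\end{equation}

\subsection{The ratio}

Let $\gamma=\E d^3/\E d^2$ and $\psi=(d^2-\gamma d)G$.
The choice of $\gamma$ gives $S^*\psi=\beta^2\E[d^3-\gamma d^2]\,v=0$.
The vectors $S^k\psi$ are therefore orthogonal.
For $k\le n=\lceil1/r\rceil$ their squared norms are $\mu^k\|\psi\|^2\le Kr$.
Iterating $U=S^*U+g$ gives
\[
\langle U,\psi\rangle=\langle U,S^k\psi\rangle+\Bigl\langle g,\sum_{i<k}S^i\psi\Bigr\rangle .
\]
We average over $0\le k<n$ and use orthogonality and Eq.~\eqref{eq:small}:
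\[
|\langle U,\psi\rangle|\le K\sqrt r\,\bigl(\eta/\sqrt n+\|g\|\sqrt n\bigr)\le Kr^{5/2}.
\]
That is,
\begin{equation}
\E[d^2GU]=\gamma\,\E[dGU]+O(r^{5/2}).
\label{eq:direction}
\end{equation}

We now compute $r$ in two ways.
Expanding $r=\E\,\mathrm{Var}(m\mid\cG)$ with Eqs.~\eqref{eq:dhat} and \eqref{eq:small} gives
\[
r=s\,\E d^2+s^2\,\E\bigl[\tfrac12d_2^2+dd_3\bigr]+2\E[d^2GU]+O(r^{5/2}).
\]
Marginality reads $r=s\,\E(\tanh'X)^2$, and expanding it gives
\[
r=s\,\E d^2+s^2\,\E\bigl[d_2^2+dd_3\bigr]+O(r^{5/2}).
\]
Subtracting, $\E[d^2GU]=\frac14s^2\E d_2^2+O(r^{5/2})$.
With Eq.~\eqref{eq:direction} and $\|v-dG\|\le Kr$,
\[
\langle v,U\rangle=\E[dGU]+O(r^{5/2})=\frac{\beta^2r^2}2\,\frac{\E d_2^2}{2\E d^3}+O(r^{5/2}).
\]
The ratio of moments is $x_*+O(r)$.
Since $\langle v,U\rangle=\beta\langle v,Wv\rangle-\beta^2(1-q)r$,
\[
T\langle v,Wv\rangle=(1-q)r+\tfrac12x_*r^2+O(r^{5/2}).
\]
Inserting this into Eq.~\eqref{eq:Psiv} proves part (d) for small $r>0$.
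The case $r=0$ is immediate from Eq.~\eqref{eq:Psiv}.
For $r$ bounded away from zero it suffices that all terms are bounded, which holds because marginality gives $\E(1-m^2)^3\ge T^3$.

\section{Scaling laws}
\label{sec:scaling}

In this section $K$ denotes absolute constants.
Marginality and the Cauchy--Schwarz inequality give $T^2\le1-q\le T$.
Define, for the limiting law of $Y$,
\[
M=\sup_{u\ge T}\frac{\Pr(|Y|\le u)}{u^2}\le T^{-2}.
\]
We bound $M$ in terms of a smaller power of itself.

\subsection{Upper bound on the number of soft spins}

Fix waiting times with $r\in[0,q]$, put $u=\max(\sqrt r,T)$, and introduce the $\cG$-measurable variables
\[
p=1-|\bar m|,\qquad V=\mathrm{Var}(m\mid\cG),\qquad b=\E\bigl[|Y|\bigm|\cG\bigr],\qquad \omega=1+b/u .
\]
They satisfy $V\le2p$ and $\E V=r$.
Markov's inequality gives
\begin{equation}
\Pr(b\le u')\le2\Pr(|Y|\le2u')\le8Mu'^2\qquad(u'\ge T).
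\label{eq:b}
\end{equation}
Summing over dyadic values of $u'$,
\begin{equation}
\E\,\omega^{-3}\le\E\,\omega^{-5/2}\le KMu^2 .
\label{eq:omega}
\end{equation}

\paragraph*{Spins on which the clones differ have small fields.}
The inner product of Eq.~\eqref{eq:tap} with $v$ gives $\langle v,Y\rangle\le2\langle v,Wv\rangle$.
Since $m$ and $Y$ have the same sign and $|\bar Y|\le b$,
\begin{equation}
2\langle v,Wv\rangle\ge\langle v,Y\rangle=\E[mY]-\E[\bar m\bar Y]\ge\E[pb]-\E\bigl[|Y|(1-|m|)\bigr].
\label{eq:pb}
\end{equation}
We have $|Y|(1-|m|)\le KT(1-|m|)^{3/4}$.
By Jensen's inequality, the last expectation is at most $KT\,\E p^{3/4}$.

The variable $|m-\sgn\bar m|$, with $\sgn0=1$, is at most $2$ and has conditional mean $p$.
The variable $Wv$ is Gaussian with variance $r$ and independent of $\cG$.
H\"older's inequality given $\cG$ therefore yields
\begin{equation}
\langle v,Wv\rangle=\E[(m-\sgn\bar m)Wv]\le Ku\,\E p^{3/4}.
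\label{eq:vWv}
\end{equation}
Combining these estimates with $p\le p^{3/4}$,
\[
\E[p\omega]\le K\,\E p^{3/4}\le K(\E[p\omega])^{3/4}(\E\,\omega^{-3})^{1/4}.
\]
By Eq.~\eqref{eq:omega},
\begin{equation}
\E[p\omega]\le KMu^2,\qquad \E p^{3/4}\le KMu^2 .
\label{eq:pomega}
\end{equation}

\paragraph*{The clones differ on spins with small fields.}
Now let $r=u^2\ge T^2$.
By Eq.~\eqref{eq:D}, $\|\tilde\phi_\ell\|\ge\beta u$.
Put $\zeta=\tilde\phi_\ell/\|\tilde\phi_\ell\|$ and shift each $\tilde\phi(s)$ by $3\E[\tilde\phi(s)\zeta]$, keeping $\cG$ and $z$ fixed.
This shift is nonnegative at every time, because $D\ge0$.
By Proposition 1 no spin decreases.
Equation~\eqref{eq:X} and $R\ge0$ then show that $Y$ increases by more than $2u$.

The shift thus maps $\{|Y|\le u\}$ into $\{Y\ge u\}$, and the opposite shift maps it into $\{Y\le-u\}$.
The two shifts have likelihood ratios $e^{\pm3\zeta-9/2}$, so H\"older's inequality gives
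\[
\Pr\bigl(|Y|\le u\bigm|\cG\bigr)\le K\min_\pm\Pr(\pm Y\ge u\mid\cG)^{3/4}\le KV^{3/4}.
\]
The last step uses $\tanh\beta u\ge\tanh1$.
Two more applications of H\"older's inequality, with Eqs.~\eqref{eq:omega} and \eqref{eq:pomega}, give
\begin{align*}
\Pr(|Y|\le u)&\le K\bigl(\E[V\omega^{5/6}]\bigr)^{3/4}\bigl(\E\,\omega^{-5/2}\bigr)^{1/4}\\
&\le K(\E V)^{1/8}(\E[V\omega])^{5/8}(Mu^2)^{1/4}\le KM^{7/8}u^2 .
\end{align*}
Every $u\in[T,\sqrt q]$ can be realised in this way.
In passing to the limiting law we obtain the bound for $\Pr(|Y|<u)$, which gives the same supremum.
If $u\ge\max(T,\sqrt q)$, then $u\ge\frac12$ because $q\ge1-T$.
Hence $M\le\max(4,KM^{7/8})$, and
\begin{equation}
\Pr(|Y|\le u)\le Ku^2\qquad(u\ge T).
\label{eq:upper}
\end{equation}
Integrating this bound gives
\begin{equation}
1-q=\E\cosh^{-2}\beta Y\le KT^2,\qquad \E\bigl[|Y|(1-|m|)\bigr]\le KT^3 .
\label{eq:T2}
\end{equation}

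\subsection{Lower bound and the actual local field}

For $r=u^2\in[T^2,q]$ we have $\E p\ge u^2/2$ and, by Eq.~\eqref{eq:pomega}, $\E[p\omega]\le Ku^2$.
So $\Pr(\omega\le4K)\ge u^2/4$.
The first inequality in Eq.~\eqref{eq:b} gives, with an absolute constant $K_0$,
\begin{equation}
\Pr(|Y|\le K_0u)\ge u^2/8 .
\label{eq:lower}
\end{equation}
This extends to all $u\in[T,1]$ after increasing $K_0$.
Indeed, the remaining values satisfy $u\ge\frac12$, and $\|Y\|\le3$ by Eq.~\eqref{eq:tap}.

In Eq.~\eqref{eq:thomsen}, both $\beta(1-q)$ and $\sqrt{1-q}$ are of order $T$.
Given $Y$, the density of $y$ therefore lies between two functions of the form $k_1T^{-1}e^{-k_2(y-Y)^2/T^2}$ with absolute constants $k_1,k_2>0$.
We integrate these against Eqs.~\eqref{eq:upper} and \eqref{eq:lower}.
This gives $\Pr(|y|\le u)\asymp uT$ for $u\le2K_0T$, and $\Pr(|y|\le u)\asymp u^2$ for $2K_0T\le u\le1$.
Part (c) follows.

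\subsection{The integrated ratio}

By Eqs.~\eqref{eq:Psiv} and \eqref{eq:T2}, $1-Q\asymp u^2$ with $u=\max(\sqrt r,T)$.
Equations~\eqref{eq:vWv} and \eqref{eq:pomega} give $\Psi\le KT^4+KTu^3\le KTu^3$.

For the lower bound, $\langle v,Y\rangle\ge0$ because $m$ is an increasing function of $Y$.
So $\Psi\ge T^4/2$, which suffices when $u/T$ is bounded.
Otherwise $r=u^2$.
For a small absolute constant $\epsilon$ and $\epsilon u\ge T$, Eq.~\eqref{eq:b} gives
\[
\E[pb]\ge\epsilon u\,\{\E p-\Pr(b\le\epsilon u)\}\ge\epsilon u^3/4 .
\]
By Eqs.~\eqref{eq:pb} and \eqref{eq:T2}, $2\langle v,Wv\rangle\ge\epsilon u^3/4-KT^3$.
This is at least $\epsilon u^3/8$ once $u/T$ exceeds an absolute constant.
Part (e) follows, and the theorem is proved. $\square$

\section{Discussion}
\label{sec:discussion}

In zero field and at every $0<T<1$, the states that SyncMC reaches from a random configuration obey two exact relations of Parisi's solution at the plateau, and its low-temperature laws up to constants.
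No separation of slow time scales is needed.
The self-coupling $c$ appears in none of these relations or constants.
The correlated noise supplies the term $R(t,s)R_F(s)$ that makes the sum in Eq.~\eqref{eq:stein} telescope.

\paragraph*{Relation to earlier work.}
For the equilibrium solution, Lopatto \cite{Lopatto} proved marginality and the moment formula along the continuous part, and Chen \cite{Chen} proved $T^2<1-q_{\max}<2T^2$.
Our theorem concerns states that are not known to be near equilibrium, and it uses neither result.
Huang and Sellke \cite{HS} proved that gapped SK states are hard to find for low-degree algorithms, and that Langevin dynamics of spherical models does not find stable optima in times independent of $N$.
Part (c) determines, for SyncMC, the order of the number of soft spins on every scale.
Physical stability arguments \cite{PP,MW} suggest the upper bound, and its saturation by the dynamics has been supported by simulations and kinetic approximations \cite{Eastham,Horner,MW}.
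Rigorous long-time results for spherical models include Refs.~\cite{SellkeTh,DS}.
Ref.~\cite{LMRRW} uses small entropy production to analyse slowly mixing chains, as we do in Proposition 2.

\paragraph*{Limitations.}
We do not show that the law of $Y$ is independent of the subsequence or of the schedule, that it is Parisi's, or that the energy tends to its equilibrium value.
Accordingly, $x_*$ is evaluated on the dynamical field distribution, and we do not prove $x_*<1$.
The ratio in parts (d) and (e) is defined through clones.
It agrees with the slope of the usual plot of integrated response against correlation under the continuous hierarchy of Ref.~\cite{K1}, but it need not do so otherwise.
The waiting time that realises a given $Q$ may remain bounded, so the theorem does not decide whether the initial condition is forgotten.
The constants in parts (c) and (e) are not sharp, and the proof is given only for SyncMC in zero field.

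\paragraph*{Outlook.}
Section~\ref{sec:marginal} obtains marginality and $x_*$ from Eq.~\eqref{eq:tap} and the existence of clones at small distances alone.
Section~\ref{sec:scaling} needs monotonicity in addition.
We therefore expect the results to extend to single-spin heat-bath dynamics.
To identify the limit with Parisi's solution, one would have to continue the exact relations from the plateau to all smaller overlaps.

\appendix

\section{Convergence as $N\to\infty$}
\label{app:se}

We use the state evolution theorem for approximate message passing \cite{Bolthausen,BM,BMN}; see Proposition 2.1 of Ref.~\cite{Montanari} for a version with memory.
Let $J$ be drawn from the Gaussian orthogonal ensemble.
Let $f_k$ be a Lipschitz function of the earlier iterates and of site variables that are independent across sites, identically distributed, square integrable and independent of $J$.
Apply $f_k$ coordinatewise and set
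\[
\bm u^{k+1}=J\bm f_k-\sum_{i=1}^k\E[\partial_if_k]\,\bm f_{i-1},
\]
with the expectation taken in the limit law.
The theorem states that the empirical distribution of the iterates and site variables converges in probability in the quadratic Wasserstein distance.
In the limit the iterates are centred Gaussian variables, independent of the site variables, with $\E u^{k+1}u^{i+1}=\E f_kf_i$.

This is the law of $u^{k+1}=Wf_k$, and by Eq.~\eqref{eq:Wstar} the subtracted term is $W^*f_k$.
The product $J\bm f_k$ thus corresponds to $\sJ f_k$.
It is itself a Lipschitz function of the iterates and site variables.
By induction, the correspondence holds for any finite sequence of multiplications by $J$ and coordinatewise Lipschitz maps.

Three approximations bring Eq.~\eqref{eq:dyn} into this class.
First, the missing diagonal of $J$ has operator norm tending to zero.
Second, the spectrum of $J$ converges to $[-2,2]$ and $c>2$, so $\sqrt{J+cI}$ is approximated in operator norm by polynomials in $J$.
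Third, each threshold $\lambda(z_i(t))$ is independent of $h_i(t)$ and has a bounded density.
Replacing the sign by a ramp of width $\epsilon$, and $h$ by an approximation $h'$, therefore gives a mean squared error at most $K(\epsilon+|h-h'|)$.
Over finitely many steps all these errors can be made arbitrarily small, both for large $N$ and in the limit space.

\end{document}
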